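# Square-Root Law for Homogeneous Finite Controlled Markov Chains with Unknown Mean Losses

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study adaptive control of a Markov chain with $K$ states, $N$ actions and unknown mean losses, and determine how much can be gained from knowing its transition probabilities. On every chain with bounded bias span, if this knowledge brings the time-averaged loss near its minimum in $M$ steps, then one fixed strategy that ignores the transitions needs at most about $M^2/N$ steps. The two accuracies are polynomially related, and no constant depends on $K$. The exponent 2 is exact: some families of chains are learned in $K^{1/2+\delta}$ steps with known transitions and require $K^{1-\delta}$ steps otherwise. The main tool is a lower bound of order $(N\sqrt{K_\alpha}/T)^{1/2}$ on the excess loss at horizon $T$. It holds for each individual chain, with $K_\alpha$ the effective number of states. We also construct chains with $K_\alpha$ of order $K$ whose excess loss at all long horizons is at most $K^{2/5}\sqrt{N/T}$, up to powers of $\ln K$.

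## 1. INTRODUCTION

In many applications of controlled Markov chains the dynamics are understood much better than the costs. A network user, for example, may know how the protocol changes the transmission rate, but not the price of a given rate in a given state of the link. Such models tend to be large. It is therefore natural to ask whether known dynamics relieve the controller of exploring the states one by one.

Nazin and Miller (2011) pursued this possibility. They specialized the adaptive problem of Nazin and Poznyak (1986) to known transition probabilities in order to deal with high dimension. Their asymptotic bound has the form $(\sigma^2N\ln(NK)\ln T/T)^{1/3}$, where $\sigma^2$ bounds the second moments of the losses. They regard its logarithmic dependence on $K$ as the chief merit of their method. Their finite-time estimate, however, involves the smallest stationary probability, which is at most $1/K$. The actual benefit of known dynamics thus remained undetermined.

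Later worst-case theory does not detect any benefit in terms of $K$. With unknown transitions, bounded losses and bounded bias span, the optimal excess loss at long horizons is $\sqrt{KN/T}$ up to logarithms [Jaksch et al. (2010)], [Boone and Zhang (2024)]. A known chain that always jumps to a uniformly random state forces the same order. Instance-dependent theory fixes the mean losses along with the chain and gives bounds in terms of their gaps [Wagenmaker et al. (2022)], [Al-Marjani et al. (2023)], [Boone and Maillard (2025)]. Advantages of simulators have been established under function approximation [Mhammedi et al. (2024)]. To our knowledge, none of these results says how quickly an arbitrary given chain can be learned when its losses are unrestricted.

We prove that known transitions reduce the learning time at most to its square root, on every chain, and that a reduction of this size occurs. In particular, the learning time is polylogarithmic in $K$ only when a polylogarithmic set of states carries almost all of every stationary distribution. We also show that the customary factor $\sqrt K$ can be beaten at arbitrarily long horizons, even when the effective number of states is of order $K$.

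Several ingredients are borrowed. Placing a reward where a strategy seldom looks is the argument of Auer et al. (2002). Our way of combining it with a second lower bound resembles the interplay of certificates and block sensitivity in Nisan (1991). Evaluating a state from a few successors goes back to Kearns et al. (2002), although our controller has no simulator. Hiding a quantity from low-order collisions is familiar from Raskhodnikova et al. (2009). The long-horizon strategy uses multilevel Monte Carlo [Giles (2008)] and phased elimination [Auer and Ortner (2010)].

## 2. STATEMENT OF PROBLEM

### 2.1 Preliminary assumptions

Let $Z=\{1,\dots,K\}$ be the set of states and $U=\{1,\dots,N\}$, $N\ge2$, the set of actions. Elements $e=(i,\ell)$ of $Z\times U$ are called pairs. At time $t$ the controller sees the state $z_t$, chooses an action $u_t$, and observes a loss $\xi_t$. Put $e_t=(z_t,u_t)$ and $\Phi_T=T^{-1}\sum_{t=1}^T\xi_t$.

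**A1.** Given the past and $e_t=(i,\ell)$, the variables $\xi_t$ and $z_{t+1}$ are independent. The law of $\xi_t$ depends only on $e_t$, and $z_{t+1}=j$ with probability $\pi^\ell_{ij}$.

**A2.** The losses are nonnegative and their second moments are at most 1.

A general bound $\sigma^2$ reduces to A2 by scaling. The unknown mean losses are denoted by $a_e\in[0,1]$. We write $P=\|\pi_{ij}^\ell\|$ and $Ph(i,\ell)=\sum_j\pi^\ell_{ij}h(j)$.

### 2.2 Stationary strategies and regularity assumption

The stationary distributions of pairs form the polytope

$$
C=\Big\{c\ge0:\ \sum_e c_e=1,\quad \sum_\ell c_{j\ell}=\sum_{i,\ell}\pi^\ell_{ij}c_{i\ell}\ \ \forall j\Big\},
$$

and the minimal mean loss is $A_{\min}=\min_{c\in C}\langle a,c\rangle$.

**A3.** There is a number $\tau\ge1$ such that, for every $f:Z\times U\to[0,1]$, the equation

$$
g+h(i)=\min_\ell\{f(i,\ell)+Ph(i,\ell)\},\qquad i\in Z, \tag{1}
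$$

has a solution with $g\in\mathbb R$ and $0\le h\le\tau$.

This covers chains that mix exponentially fast uniformly over stationary strategies, as in Nazin and Miller (2011). It also covers all chains of diameter at most $\tau$ [Bartlett and Tewari (2009)].

Averaging (1) shows that $g=\min_{c\in C}\langle f,c\rangle$. This value is attained by any stationary distribution of a rule that selects minimizing actions. Passing from $f$ to $1-f$ gives the same statements with maxima.

### 2.3 General control strategies and learning time

A strategy may be randomized and may depend on the whole history and on the horizon $T$. For a known $P$ define

$$
\mathcal E_T(P)=\inf\,\sup\,(\mathbb E\Phi_T-A_{\min}),\qquad
T_P(\varepsilon)=\min\{T\ge1:\ \mathcal E_T(P)\le\varepsilon\}.
$$

The infimum is over strategies, which may be designed for this particular $P$. The supremum is over initial states and loss distributions satisfying A2. Restarting a strategy shows that $\mathcal E_{jT}(P)\le\mathcal E_T(P)$ for all integers $j\ge1$.

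### 2.4 Effective number of states

For a set $S$ of pairs put $c(S)=\sum_{e\in S}c_e$ and $\omega(S)=\max_{c\in C}c(S)$. For $0<\alpha<1$ let

$$
K_\alpha=\min\big\{|Y|:\ Y\subset Z,\ \ \omega\big((Z\setminus Y)\times U\big)\le\alpha\big\}.
$$

Thus $K_\alpha$ is the size of the smallest set of states that carries mass at least $1-\alpha$ under every stationary distribution.

## 3. MAIN RESULTS

Assumptions A1–A3 are in force throughout. We begin with an upper bound that makes no use of $P$.

**Proposition 1.** *Let $0<\varepsilon<1$, $\alpha=\varepsilon^2/(64\tau)$ and $T\ge2$. The strategy of Section 4 satisfies $\mathbb E\Phi_T-A_{\min}\le\varepsilon$ whenever*

$$
T/\ln T\ge2^{23}\tau^3\varepsilon^{-6}NK_\alpha .
$$

The following lower bound concerns the given chain, whatever its structure.

**Theorem 1.** *Let $K_\alpha\ge2^{15}\tau^3\alpha^{-2}$ and $T\ge2^7\tau^3\alpha^{-1}N\sqrt{K_\alpha}$. Then*

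$$
\mathcal E_T(P)\ \ge\ \frac{\alpha}{2^{11}\tau^2}\left(\frac{N\sqrt{K_\alpha}}{T}\right)^{1/2}. \tag{2}
$$

These two bounds yield the first half of our main result.

**Theorem 2 (square-root law).**

*(i) Let $0<\varepsilon<1$, $\varepsilon'=2^{-25}\varepsilon^3\tau^{-5}$ and $T\ge2$. On every chain $P$, the strategy of Section 4 satisfies $\mathbb E\Phi_T-A_{\min}\le\varepsilon$ whenever*

$$
\frac T{\ln T}\ \ge\ \frac{T_P(\varepsilon')^2}{N\varepsilon^2}+2^{50}N\tau^8\varepsilon^{-10}. \tag{3}
$$

*(ii) For every $\delta\in(0,1/4)$ there are constants $\tau$ and $\varepsilon_0>0$ with the following property. For infinitely many $K$ there is a finite family $\mathcal P_K$ of chains with $K$ states and $N\le K^\delta$ actions, satisfying A3, such that:*

- *for each fixed $\varepsilon>0$ and all large $K$, every $P\in\mathcal P_K$ has $T_P(\varepsilon)\le K^{1/2+\delta}$;*
- *for each $T\le K^{1-\delta}$, any strategy that knows only the family has $\mathbb E\Phi_T-A_{\min}\ge\varepsilon_0$ for some $P\in\mathcal P_K$, some initial state and some deterministic losses in $\{0,1\}$.*

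*Remark 1.* Consider any class of chains with bounded $\tau$ and $N$. By Proposition 1 and Theorem 1, $T_P(\varepsilon)$ is polylogarithmic in $K$ for every $\varepsilon$ if and only if $K_\alpha$ is polylogarithmic for every $\alpha$. The same equivalence holds with "bounded" in place of "polylogarithmic". In both cases the same type of dependence is attained without knowing $P$. This does not conflict with asymptotic bounds of order $T^{-1/3}$, but it limits the horizons at which they can take effect.

*Remark 2.* The learning time $N\sqrt{K_\alpha}$ implied by Theorem 1 is attained, up to logarithms, for every $N\ge2$. Section A.6 gives chains with $\tau=O(\ln K)$, $K_{1/(4\tau)}\ge K/4$ and

$$
T_P(\varepsilon)=O\big(N\sqrt K\,\varepsilon^{-5}\ln^3(K/\varepsilon)\big).
$$

At long horizons a further obstacle arises. An informative action may have a large loss of its own, and then it cannot be used often. A polynomial saving is nevertheless possible.

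**Theorem 3.** *For all integers $N\ge2$ and $r\ge1$ there is a chain with $N^{5r}\le K\le2N^{5r}$, $\tau=3r+1$ and $K_{1/(4\tau)}\ge K/4$ such that*

$$
\mathcal E_T(P)\le(\ln K)^{O(1)}\,K^{2/5}\sqrt{N/T}\qquad\text{for all }T\ge K^2 .
$$

*Here and below, $O(1)$ denotes an absolute constant.*

## 4. DEFINITION OF THE STRATEGY

The strategy is a variant of delayed Q-learning [Strehl et al. (2006)], applied to a discounted problem as in Wei et al. (2020). For earlier bounds that adapt to the reachable states, see Fruit et al. (2018). Its parameters are

$$
\eta=\varepsilon/8,\qquad H=\tau/\eta,\qquad \beta=1-1/H,\qquad n=\lceil4H^2\eta^{-2}\ln T\rceil .
$$

1. Set $Q_1\equiv0$ and give each pair an empty batch. Write $V_t(i)=\min_\ell Q_t(i,\ell)$.
2. For $t=1,\dots,T$:

   a. choose $u_t$ minimizing $Q_t(z_t,\cdot)$, and observe $\xi_t$ and $z_{t+1}$;

   b. put $\bar\xi_t=\min(\xi_t,H)$ and add $y_t=\bar\xi_t+\beta V_t(z_{t+1})$ to the batch of $e_t$;

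   c. if that batch now has $n$ entries, with average $\bar y$, empty it and set $Q_{t+1}(e_t)=\max\{Q_t(e_t),\bar y-\eta\}$. All other entries of $Q$ stay unchanged.

*Remark 3.* Neither $P$ nor $K$ enters these rules. The strategies that exploit $P$ are described in the Appendix, together with their chains.

## 5. CONCLUSIONS

Known transition probabilities can shorten the learning time to its square root and no further. Weak dependence on the number of states is possible exactly when the stationary distributions share a small approximate support.

We have not optimized the powers of $\tau$ and $\varepsilon$, and one exponent remains undetermined. Among chains with $\tau=O(\ln K)$ and $K_{1/(4\tau)}\ge K/4$, the smallest possible coefficient of $\sqrt{N/T}$ at long horizons lies between $K^{1/4}$ and $K^{2/5}$, up to logarithms. Theorems 1 and 3 do not locate it within this range.

## Appendix A. PROOFS

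### A.1 Auxiliary lemma

**Lemma 1.** *Let $S_1\subset\dots\subset S_T$ be random sets of pairs, with $S_t$ determined before step $t$. Let $\nu$ be the number of distinct nonempty sets among them. Under any strategy,*

$$
\mathbb E\sum_{t=1}^T\mathbf 1\{e_t\in S_t\}\le T\,\mathbb E\,\omega(S_T)+\tau\,\mathbb E\nu .
$$

*Proof.* By A3, each set $S$ has a function $h_S$ with values in $[0,\tau]$ such that

$$
\mathbf 1_S(i,\ell)\le\omega(S)+h_S(i)-Ph_S(i,\ell).
$$

We take $h_\emptyset=0$. The expectation of the $t$-th term is therefore at most $\mathbb E[\omega(S_T)+h_{S_t}(z_t)-h_{S_t}(z_{t+1})]$. On each interval where $S_t$ is constant and nonempty, the differences telescope to at most $\tau$. ▲

### A.2 Proof of Proposition 1

Let $Q^*=a+\beta PV^*$ and $V^*(i)=\min_\ell Q^*(i,\ell)$ be the optimal discounted values. They lie in $[0,H]$. Following a minimizing rule in (1) with $f=a$, and summing with weights $\beta^{t-1}$, gives

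$$
V^*\le HA_{\min}+\tau. \tag{A.1}
$$

Identify a batch by its starting time. Given the past and its pair $e$, the variables $\bar\xi_t+\beta V^*(z_{t+1})$ along its $n$ visits are i.i.d.; an unfinished batch may be completed by fresh draws. They lie in $[0,2H]$ and have mean at most $Q^*(e)$. By Hoeffding's inequality, their average exceeds $Q^*(e)+\eta$ with probability at most $T^{-2}$.

With probability at least $1-1/T$, this happens for no batch. On that event, induction gives $Q_t\le Q^*$, $V_t\le V^*$ and $y_t\le2H$ for all $t$. We work on this event and use $Q_t(e_t)=V_t(z_t)$ to write

$$
\sum_t\bar\xi_t=\sum_t\big(y_t-Q_t(e_t)\big)+\sum_t\big(V_t(z_t)-\beta V_t(z_{t+1})\big).
$$

Let $\nu_e$ be the number of visits to $e$. A complete batch contributes to the first sum at most $n\eta$ plus $n$ times the resulting increment of $Q(e)$. An incomplete batch contributes at most $2H\min(\nu_e,n)$.

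The second sum equals

$$
\sum_t\big(V_t(z_t)-V_{t+1}(z_{t+1})\big)+\sum_t\big(V_{t+1}-V_t\big)(z_{t+1})+\frac1H\sum_tV_t(z_{t+1}).
$$

The first of these terms is nonpositive, the second is at most $\sum_eQ_{T+1}(e)$, and the third is at most $T(A_{\min}+\eta)$ by (A.1). Since $Q_{T+1}(e)\le H\mathbf 1\{\nu_e\ge n\}$, we obtain

$$
\sum_t\bar\xi_t\le T(A_{\min}+2\eta)+4H\sum_e\min(\nu_e,n).
$$

Take a set $Y$ that attains $K_\alpha$. Lemma 1, applied to the pairs outside $Y$, gives $\mathbb E\sum_e\min(\nu_e,n)\le nNK_\alpha+\alpha T+\tau$. The exceptional event adds at most $H$ to $\mathbb E\sum_t\bar\xi_t$. Also, $\mathbb E(\xi_t-\bar\xi_t)\le1/(4H)\le\eta/4$. Since $H\alpha=\eta$,

$$
\mathbb E\Phi_T-A_{\min}\le\frac{25}4\eta+\frac{9HnNK_\alpha}T .
$$

Finally, $n\le5H^2\eta^{-2}\ln T$, so the last term is at most $45\eta/32$. The total is below $8\eta=\varepsilon$. ▲

### A.3 Proof of Theorem 1

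The idea is as follows. To do well on randomly scattered rewards, a fast strategy must find a small set of pairs that can be visited often. But a reward placed on that set alone would be overlooked.

Put

$$
m=K_\alpha,\quad p=\frac1{2N\tau},\quad k=\Big\lfloor\sqrt{\frac m{8\tau}}\Big\rfloor,\quad q=\frac k{pT},\quad \gamma=\frac\alpha{32\tau^2}.
$$

The hypotheses give $k\ge1$ and

$$
\frac{N\sqrt m}{4T}\le q\le1,\qquad \frac{4k}m\le\frac\gamma4,\qquad\frac{3\tau k}T\le\frac\gamma4. \tag{A.2}
$$

For a reward function $\varphi:Z\times U\to[-1,1]$, consider the losses

$$
\xi_t=\frac{B_t\,(1-\varphi(e_t))}{2\sqrt q},
$$

where the $B_t$ are independent Bernoulli variables with mean $q$. These losses satisfy A2. Call a pair *exposed* once it has been visited with $B_t=1$.

Fix a strategy and an initial state, and write the strategy's worst-case excess loss as $\Delta\sqrt q/2$. Then for every $\varphi$,

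$$
\max_{c\in C}\langle\varphi,c\rangle\le\Delta+\frac1T\,\mathbb E\sum_t\varphi(e_t). \tag{A.3}
$$

**Step 1: rarely used pairs.** Let $n_e$ be the expected number of visits to $e$ when $\varphi=0$. Let $L$ be the set of states $i$ with $\sum_\ell n_{i\ell}\le T/m$. Its complement has fewer than $m$ elements, so $\omega(L\times U)>\alpha$. Hence some deterministic rule $d$ has a stationary state distribution $\mu$ with $\mu(L)>\alpha$.

At each $i\in L$, select the $\lfloor N/2\rfloor$ actions other than $d(i)$ with the smallest $n_{i\ell}$. Let $D$ be the set of selected pairs. For each of them, at least $N/2$ actions at the same state have a count at least as large. Therefore

$$
n_e\le\frac{2T}{mN},\qquad e\in D. \tag{A.4}
$$

Define $\omega_k=\max\{\omega(S'):S'\subset D,\ |S'|\le k\}$.

**Step 2: scattered rewards are valuable.** Form $S$ by including each pair of $D$ independently with probability $p$. Put $\varphi=\mathbf 1_S-p\mathbf 1_D$, and let $G$ be the set of states that have a pair in $S$. Since $\lfloor N/2\rfloor\ge N/3$, each $i\in L$ belongs to $G$ with probability at least $1-e^{-1/(6\tau)}\ge1/(8\tau)$. Thus $\mathbb E\mu(G)\ge\alpha/(8\tau)$.

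Fix $S$ and put $f(i,\ell)=\mathbf 1_G(i)-\mathbf 1_D(i,\ell)$. After rescaling, A3 provides $g\le1$ and $0\le h\le2\tau$ with

$$
g+h(i)=\max_\ell\{f(i,\ell)+Ph(i,\ell)\}.
$$

Since $d$ avoids $D$, we have $g\ge\mu(G)$.

Consider a rule that uses a pair from $S$ at the states of $G$ and a maximizing action elsewhere. Let $c\in C$ be a stationary distribution of this rule. For the pairs it uses, $g+h(i)-Ph(i,\ell)$ is at most $1+2\tau$ on $G$ and equals $-\mathbf 1_D(i,\ell)$ off $G$. Averaging with respect to $c$ yields

$$
g\le(1+2\tau)c(S)-c(D\setminus S)\le4\tau\,c(S)-c(D).
$$

As $p\le1/(4\tau)$, it follows that $\langle\varphi,c\rangle\ge g/(4\tau)$. Consequently,

$$
\mathbb E\max_{c\in C}\langle\varphi,c\rangle\ge\gamma. \tag{A.5}
$$

**Step 3: the strategy collects them on few pairs.** Run the strategy with this random $\varphi$. Let $S_t$ consist of the pairs of $S$ exposed before time $t$. Given the history, including the past $B$'s, each unexposed pair of $D$ still belongs to $S$ with probability $p$. Its conditional expected reward is therefore zero. Hence

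$$
\mathbb E\varphi(e_t)\le\mathbb P\{e_t\in S_t\},\qquad \mathbb E|S_T|\le pqT=k.
$$

Subadditivity of $\omega$ gives $\omega(S_T)\le(1+|S_T|/k)\,\omega_k$. Apply Lemma 1 for each fixed $S$, with $\nu\le|S_T|$, and average over $S$. Together with (A.3) and (A.5), this gives

$$
\gamma\le\Delta+2\omega_k+\tau k/T. \tag{A.6}
$$

**Step 4: a reward on few pairs is overlooked.** Let $S'$ attain $\omega_k$. Couple the runs with $\varphi=0$ and $\varphi=\mathbf 1_{S'}$. They use the same pairs up to and including the first time $t^*$ at which a pair of $S'$ is exposed.

By (A.4), the expected number of visits to $S'$ up to time $\min(t^*,T)$ is at most $2Tk/(mN)\le Tk/m$. Moreover,

$$
\mathbb P\{t^*\le T\}\le q\,\frac{2Tk}{mN}=\frac{4\tau k^2}m\le\frac12 .
$$

Apply Lemma 1 to the sets that are empty for $t\le t^*$ and equal $S'$ afterwards. It bounds the expected number of later visits by $(T\omega_k+\tau)/2$. Thus (A.3) gives $\omega_k\le\Delta+k/m+\omega_k/2+\tau/(2T)$, that is,

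$$
\omega_k\le2\Delta+2k/m+\tau/T .
$$

Substituting into (A.6) and using (A.2), we obtain

$$
\gamma\le5\Delta+4k/m+3\tau k/T\le5\Delta+\gamma/2 .
$$

The worst-case excess loss is therefore at least $\gamma\sqrt q/20$. The lower bound on $q$ in (A.2) gives (2). ▲

### A.4 Proof of Theorem 2(i)

Put $\alpha=\varepsilon^2/(64\tau)$ and $T_0=2^7\tau^3\alpha^{-1}N\sqrt{K_\alpha}$. Suppose that $K_\alpha\ge2^{15}\tau^3\alpha^{-2}$ and $T_P(\varepsilon')\le T_0$. Some multiple $T'$ of $T_P(\varepsilon')$ then lies in $[T_0,2T_0]$, and $\mathcal E_{T'}(P)\le\varepsilon'$. Theorem 1, however, gives

$$
\mathcal E_{T'}(P)\ge2^{-15}\alpha^{3/2}\tau^{-7/2}=2\varepsilon'.
$$

This contradiction shows that

$$
K_\alpha\le\max\Big\{2^{15}\tau^3\alpha^{-2},\ \Big(\frac{\alpha\,T_P(\varepsilon')}{2^7\tau^3N}\Big)^2\Big\}.
$$

Hence (3) implies the hypothesis of Proposition 1. ▲

### A.5 Cyclic chains

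The remaining constructions run in cycles of $\tau$ steps. A cycle starts at the root of a complete $N$-ary tree with $\tau-1$ levels, in which actions select children. The $N^{\tau-1}$ pairs at the last level are called *lines*. A line leads to a random *terminal state*, and every action there returns to the root.

Such a chain satisfies A3. Indeed, let $l(i)\in\{1,\dots,\tau\}$ be the number of steps from $i$ to the next arrival at the root. Let $J(i)$ be the minimal expected sum of $f$ over these steps. Then $g=J(\mathrm{root})/\tau$ and $h=J-gl+g\tau$ solve (1), and $0\le h\le\tau$.

For a terminal state $s$ put $v(s)=\min_\ell a_{s\ell}$. The *value* of a line is the sum of the mean losses along its path, plus the expectation of $v$ at its terminal state. The smallest value equals $\tau A_{\min}$.

Terminal states will be arranged in a grid with rows of $k$ states each. We use tables $X(w,j)$, $w\in W$, in which each entry is either a state of row $j$ or a blank symbol $*$. Let $\rho(s)$ be the fraction of $w\in W$ with $X(w,j)=s$. If every state of row $j$ occurs in the table, then for any function $f$,

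$$
\frac1k\sum_{s\in\text{row }j}f(s)=\frac1{|W|}\sum_{w\in W}\frac{f(X(w,j))}{k\,\rho(X(w,j))}, \tag{A.7}
$$

where blank terms are zero. The weights $1/(k\rho)$ are at most $|W|/k$.

### A.6 Proof of Theorem 2(ii)

**The family.** Let $r\ge1$, $\tau=r+2$ and $k=N^r$. The terminal states form a $k\times k$ grid, together with one blank state $*$. Thus $k^2\le K\le2k^2$.

There are $kN$ lines. We call $k$ of them *rows*: row $j$ leads to a uniformly random state in the $j$-th row of the grid. The other $k(N-1)$ lines are *columns*: column $w$ draws $j$ uniformly and leads to $X(w,j)$. The family $\mathcal P_K$ consists of all tables in which every grid state occurs. Choosing rows uniformly at random shows that $K_{1/(4\tau)}\ge K/4$.

**Known transitions.** Let $R\le N$ be the largest weight in (A.7). Put $\eta=\varepsilon/6$ and $\lambda=\ln(K/\varepsilon)$. With $n_0=O(\eta^{-2}\lambda)$ samples, the median of means estimates any $a_e$ within $\eta$, with failure probability any fixed power of $\varepsilon/K$.

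To *read* a line, use it for $8kNn_0$ cycles with uniformly random terminal actions. Each terminal pair reachable from this line then receives $n_0$ samples, except with probability at most $e^{-n_0}$.

The strategy proceeds as follows.

1. Use every line for $n_0$ cycles, to estimate the losses in the tree.
2. Read $n_1=O(R^2\eta^{-2}\lambda)$ independent random rows and as many independent random columns. Also read a line that reaches $*$, if there is one.
3. Estimate the mean of $v$ for every column from its entries in the sampled rows. Estimate the mean for every row from the sampled columns, using (A.7).
4. Read the line with the smallest estimated value. From then on, use that line with the estimated best terminal actions.

Apply Hoeffding's inequality, for every line, to the function $v$ and to the constant function 1. All sampling errors are then at most $\eta$, and all empirical averages of weights are at most $1+\eta$. Replacing $v$ by its estimate leaves an error of at most $3\eta$. With suitable absolute constants in $n_0$ and $n_1$, all these events and all loss estimates hold together with probability at least $1-\eta$.

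On that event every value is known within $(r+4)\eta$. The final rule therefore loses at most $(2r+10)\eta\le4\eta\tau$ per cycle. Each exploration step has excess mean loss at most 1. Hence

$$
T_P(\varepsilon)=O\big(rR^2Nk\,\varepsilon^{-5}\lambda^2\big). \tag{A.8}
$$

A table in which each grid state occurs $N-1$ times has $R=1$, which proves Remark 2.

For the theorem, fix an integer $r\ge2/\delta$ and let $N\to\infty$. Then $N\le K^\delta$ and $R^2Nk\le K^{1/2+3\delta/4}$. Thus (A.8) gives the first assertion.

**Unknown transitions.** We construct a random instance. Choose a special row $j^*$ uniformly. Independently give each grid state two bit strings,

$$
x\in\{0,1\}^{r+1},\qquad y\in\{0,1\}^{r+1}\setminus\{0\}.
$$

The pair $(x,y)$ is uniform subject to a parity condition: its total number of ones is even in row $j^*$ and odd in the other rows.

At this state, action $\ell\le r+1$ has loss $1-x_\ell$. Every other pair of the chain has loss 1. To generate $X(w,j)$, independently draw a uniform state $s$ of row $j$ and a uniform index $i\le r+1$. The entry is $s$ if $y_i(s)=1$, and $*$ otherwise.

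Put $v_0=1/(2^{r+1}-1)$ and $\kappa=2^{-r}v_0$. At a grid state, $v=\mathbf 1\{x=0\}$. There are $2^r$ nonzero strings $y$ of odd weight and $2^r-1$ of even weight. So $\mathbb Ev=v_0$ in an ordinary row and $\mathbb Ev=v_0-\kappa$ in row $j^*$. The entries of a given column are independently blank with probability $(2^r-1)v_0\ge v_0$.

Call the instance *typical* if its table belongs to $\mathcal P_K$, the mean of $v$ for row $j^*$ is at most $v_0-3\kappa/4$, and the mean for every other line is at least $v_0-\kappa/4$. By a union bound and Hoeffding's inequality, the instance is atypical with probability at most

$$
k^2e^{-(N-1)/(r+1)}+kNe^{-k\kappa^2/8}\to0 .
$$

In a typical instance, a cycle that avoids the line $j^*$ has expected excess loss at least $\kappa/2$.

Start at the root. Add to the record of observations the data $(s,i,y_i(s))$ of each table entry when it is first used. A *draw in row $j$* is either a cycle on the line $j$ or the first use of an entry $(w,j)$. Each draw points to a state of that row, uniformly given the past. Let $\mathcal G$ be the event that no state of row $j^*$ receives more than $r$ draws.

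Let $\mathbb P_0$ be the law under which all rows have odd parity and $j^*$ is an independent uniform index. We claim that the laws of $j^*$ and the record under $\mathbb P$ and $\mathbb P_0$ agree on $\mathcal G$.

The probability of a record is a factor common to both laws, multiplied by the probabilities, state by state, of the revealed bits. Consider a state of row $j^*$ on $\mathcal G$. There are two cases.

- Some revealed bit of $y$ equals 1. At most $r$ bits of $y$ are revealed, so we can flip an unrevealed one, and $y$ remains nonzero.
- No revealed bit of $y$ equals 1. Then the state was never entered through a column, so it was visited at most $r$ times. We can flip an unrevealed bit of $x$.

In either case the flip is a bijection between the odd and even completions of the revealed bits. The two parity classes have the same size, and the claim follows.

Put $n=k^{r/(r+1)}/4$ and suppose that $T\le kn/4$. Under $\mathbb P_0$, the expected number of draws in row $j^*$ is at most $T/k$. Their number therefore exceeds $n$ with probability at most $1/4$. Among the first $\lfloor n\rfloor$ draws, some state receives $r+1$ with probability at most $n^{r+1}k^{-r}\le1/16$. Thus $\mathbb P_0(\mathcal G)\ge11/16$.

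Under $\mathbb P_0$, a given cycle uses the line $j^*$ with probability at most $1/k$. By the claim, for large $N$,

$$
\mathbb P\{\text{the instance is typical and this cycle avoids }j^*\}\ge\frac{11}{16}-\frac1k-o(1)\ge\frac12 .
$$

Typical instances therefore contribute an expected excess of at least $\kappa/4$ per complete cycle. In a final incomplete cycle every step has loss 1, which exceeds $A_{\min}$ by at least $\kappa/\tau$ in a typical instance. Hence some typical instance has

$$
\mathbb E\Phi_T-A_{\min}\ge\varepsilon_0=\kappa/(4\tau).
$$

Finally, $kn/4=k^{2-1/(r+1)}/16\ge K^{1-\delta}$ for large $N$. ▲

### A.7 Proof of Theorem 3

**The chain.** Put $b=N^r$ and take a cyclic chain with $\tau=3r+1$, so that there are $b^3$ lines. The terminal states form $b^3$ rows of $k=b^2$ states, one row for each line. With probability $1-1/b$, line $w$ leads to a uniform state of its own row. With probability $1/b$, it draws a row $j$ uniformly and leads to $X(w,j)$. We call $\{X(w,j)\}_j$ the *probe* of $w$.

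Here $b^5\le K\le2b^5$. A uniformly random line reaches each terminal state with probability at least $1/(2b^5)$, so $K_{1/(4\tau)}\ge K/4$.

Put $m=\lceil3k\ln K\rceil$. We choose a table without blanks such that the probes of any $m$ lines miss fewer than $m$ terminal states. Such a table exists, because independent uniform entries violate this property with probability at most $K^{2m}e^{-m^2/k}<1$.

**Phases.** The strategy keeps a set $\mathcal A$ of lines, initially all of them. It runs in phases with accuracies $\varepsilon=2^{-h}/b$, $h=0,1,\dots$. Within a phase put

$$
\lambda=\lceil O(1)\ln(K(2+T\varepsilon^2))\rceil,
$$

with a sufficiently large constant. The notation $\tilde O$ hides absolute constants and fixed powers of $\lambda$.

We use the following result of Juditsky et al. (2008). For an $N$-armed bandit satisfying A2, there is a horizon-free mirror descent strategy whose expected total excess loss after $\nu$ steps is $O(\sqrt{\nu N\ln N})$, for every $\nu$.

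In each phase, each terminal state runs $\lambda$ fresh independent copies of this strategy in rotation. Over $\nu$ visits their expected excess is $\tilde O(\sqrt{N\nu})$.

The copies also estimate $v(s)$. The average loss of one copy, minus $v(s)$, is the sum of its nonnegative average excess and an average of martingale differences with variances at most 1. Apply Markov's inequality to each copy and take the median of the $\lambda$ averages. After $\nu\ge\lambda$ visits, this median is within $\tilde O(\sqrt{N/\nu})$ of $v(s)$, except with probability $e^{-\lambda/8}$. We regard all these runs as generated in advance, so the estimate is defined even for visits that never take place.

**Schedule of a phase.** If $|\mathcal A|\le m$, put $W=\mathcal A$. Otherwise begin with any $m$ lines of $\mathcal A$. For each state missed by their probes, add the line of its row if that line is in $\mathcal A$. Also add a line of $\mathcal A$ whose probe contains the state, if there is one.

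The resulting set $W\subset\mathcal A$ has at most $3m$ elements. Its probes cover the probes of all lines in $\mathcal A$ and the rows of all lines in $\mathcal A\setminus W$.

Put

$$
I=\lceil\log_2b\rceil,\qquad n_0=\lceil\lambda^{O(1)}N/(b\varepsilon)^2\rceil,\qquad n_i=4^in_0,\qquad n=n_I .
$$

The phase consists of three parts.

- (a) Use every line of $\mathcal A$ for $n$ cycles.
- (b) Use every line of $W$ for $16b^2n$ cycles.
- (c) For each $i=1,\dots,I$, draw $4^{I-i}$ lines independently and uniformly from $W$. Use each for $8b^4n_i$ cycles.

The phase has at least $b^4n$ and at most $\tilde O(b^4n)$ cycles. By Chernoff's bound, part (b) gives $n$ visits to each state in a row of $W$, and $n_0$ visits to each state in a probe of $W$. Part (c) gives $n_i$ visits to each state in a probe drawn at level $i$. Each of these statements fails with probability at most $e^{-\lambda}$.

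**Accuracy.** Let $\hat v_i(s)$ be the estimate after $n_i$ visits, and put $\zeta=\sqrt{N/n}$. Its error is $\tilde O(2^{I-i}\zeta)$. The value of a line $j\in\mathcal A$ has three terms, and each can be estimated within $\tilde O(\zeta)$.

For the path in the tree, apply the median of means to part (a). For the probe, use $\hat v_0$; its error $\tilde O(b\zeta)$ is multiplied by the weight $1/b$. For the row, use $\hat v_I$ if $j\in W$. If $j\notin W$, write

$$
\hat v_I=\hat v_0+\sum_{i=1}^I(\hat v_i-\hat v_{i-1}).
$$

The row mean of $\hat v_0$ is known. Estimate the row mean of the $i$-th difference by (A.7), using the lines drawn at level $i$. The weights are at most $3m/k=\tilde O(1)$, and the difference is $\tilde O(2^{I-i}\zeta)$. Conditionally on the pre-generated runs, the $4^{I-i}$ draws are independent. Hoeffding's inequality therefore gives an error of $\tilde O(\zeta)$ at each level.

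With a sufficiently large exponent in $n_0$, all values are thus estimated within $\varepsilon$. We have used $O(K^2)$ events, each failing with probability $O(e^{-\lambda/8})$. So the phase is inaccurate with probability at most $1/(KT\varepsilon^2)$.

At the end of the phase, retain the lines whose estimates are within $2\varepsilon$ of the smallest. While all phases are accurate, an optimal line survives, and every survivor has value within $4\varepsilon$ of the optimum.

**Excess loss.** Apart from $O(\tau)$ for incomplete cycles, the total excess comes from the terminal actions and from the choice of lines.

The numbers $\nu_s$ of visits in a phase are independent of the terminal runs in that phase. Hence the terminal actions cost $\tilde O(\mathbb E\sum_s\sqrt{N\nu_s})$. Split the visits into three kinds.

| Kind of visit | Expected number of visits | States involved |
|---|---|---|
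| In part (a) | $\le b^3n$ | $\le b^5$ |
| Through probes in (b), (c) | $\tilde O(b^3n)$ | $\le b^5$ |
| To own rows in (b), (c) | $\tilde O(b^4n)$ | $\tilde O(b^4)$ |

In each case the product of the two numbers is $\tilde O(b^8n)$. By the Cauchy–Schwarz inequality, the terminal actions cost $\tilde O(b^4\sqrt{Nn})=\tilde O(b^4N/\varepsilon)$. Interrupting the phase can only reduce this cost.

For $h\ge1$, if the earlier phases were accurate, the choice of lines costs at most $8\varepsilon$ per cycle. This again totals $\tilde O(b^4N/\varepsilon)$.

Suppose instead that a given phase is the first inaccurate one. The set $\mathcal A$ only shrinks, so all lines used from then on cost at most $8\tau b\varepsilon$ per cycle; this includes the case $h=0$. That possibility adds $\tilde O(1/\varepsilon)$ in expectation.

The choice of lines in phase 0 costs $b^6N(\ln KT)^{O(1)}$. For $T\ge K^2$, this is at most $(\ln K)^{O(1)}b^2\sqrt{NT}$.

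By the lower bound on phase lengths, every phase that starts has $\varepsilon\ge\varepsilon_*=\tfrac12b^2\sqrt{N/T}$. For such a phase, $\lambda=O(\ln K+\ln(\varepsilon/\varepsilon_*))$. Summing over the geometric sequence of accuracies bounds the total expected excess by

$$
(\ln K)^{O(1)}\,\frac{b^4N}{\varepsilon_*}=(\ln K)^{O(1)}\,b^2\sqrt{NT}.
$$

Dividing by $T$ and using $b^2\le K^{2/5}$ completes the proof. ▲
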